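# THE NUMBER OF BASE POINTS IN SEQUENTIAL SUBDIFFERENTIAL CALCULUS AND IN SEQUENTIAL EFFICIENCY CONDITIONS

Claude

*Autonomous unpublished manuscript*

The sequential sum rule takes a subgradient of each summand at its own nearby point. We determine how many of these points have to be distinct. Consider $p$ proper, convex and lower semicontinuous functions on $\mathbb R^d$, $d\ge3$, that are simultaneously subdifferentiable on a dense subset of their common domain. The number of points needed in the worst case is exactly $\min\{p,2d-3\}$, and we find the worst case for each dimension of the common domain. For convex–concave multiobjective fractional programs on $\mathbb R^d$ with finite-valued data and $m$ closed convex set constraints, the corresponding number is $\min\{m,\max\{3,d-1\}\}$. Without the density assumption, or in infinite dimension, the sum rule may need all $p$ points.

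*AMS 2010 Subject Classification:* 49J52, 90C32, 90C46, 52A35

*Keywords:* Sequential sum rule; Base points; Shapley–Folkman lemma; Multiobjective fractional programming

## 1. Introduction

Our starting point is the multiobjective fractional program

$$(\mathrm P)\qquad \inf_{\substack{x\in C\\ h(x)\in-Y_+}}\left\{\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\right\}.$$

Here $C$ is a closed convex subset of a reflexive Banach space $X$, and the functions $f_i$ and $-g_i$ are convex and continuous, with $f_i\ge0$ and $g_i>0$ on the feasible set. The mapping $h$ has a closed convex epigraph with respect to a closed convex cone $Y_+$ of a reflexive space $Y$. A feasible point is *efficient* when no feasible point lowers one ratio without raising another.

Moustaid, Laghdir, Dali and Rikouane [9] characterize efficiency without a constraint qualification. They first write a subgradient of a sum of $p$ convex functions at $\bar x$ as a limit of sums of subgradients, taken along $p$ sequences converging to $\bar x$. We call the terms of these sequences *base points*. Their efficiency theorem then involves $2p+2$ sequences of base points in $X$.

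Rules of this kind go back to Attouch, Baillon and Théra [1], Penot [10] and Thibault [13], and are closely tied to the formula of Hiriart-Urruty and Phelps [8]. Versions for compositions and infinite sums appear in [5, 7]. These rules allow each function its own base point. At the other extreme, one point is enough under the classical qualification conditions [11]. Correa, Hantoute and López [6] give weaker conditions under which exact subdifferentials at $\bar x$ can still be used. We know of no earlier bound on the number of base points in terms of the dimension.

We determine how far the number of base points in [9] can be reduced. Let $d\ge3$, let $p\ge2$, and let $k$ be the dimension of the common domain of the summands, which are proper, convex and lower semicontinuous on $\mathbb R^d$. Assume that the points where all summands are subdifferentiable are dense in that domain. This assumption is necessary for a rule with one base point to hold everywhere. We prove that the worst case is exactly $\min\{p,\beta_{d,k}\}$, where

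$$\beta_{d,k}:=\begin{cases}1&\text{if }k=d,\\ 3&\text{if }k=d-1,\\ \max\{3,\ d+k-1\}&\text{if }k\le d-2.\end{cases}$$

The largest value, $2d-3$, occurs in codimension two. In our examples, sums of subgradients taken at fewer points stay a fixed distance from the given subgradient, wherever those points are placed.

The upper bound uses three classical ideas: recovering a subdifferential from nearby gradients [11, Theorem 25.6], rounding by the Shapley–Folkman lemma as in Aubin and Ekeland [2], and the separation step of facial reduction [4].

Section 2 fixes the terminology and collects the tools. Section 3 proves the upper bounds, and Section 4 applies them to (P). Section 5 constructs the matching examples and shows that neither density nor finite dimension can be dropped.

## 2. Preliminaries

Let $X$ be a reflexive Banach space, and let $\Gamma(X)$ be the set of proper, convex and lower semicontinuous functions on $X$. The space $\mathbb R^d$ carries the Euclidean norm. We write $\delta_C$ for the indicator function of a convex set $C$, $N(x,C)$ for its normal cone and $\operatorname{ri}C$ for its relative interior.

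For $f\in\Gamma(X)$, $\bar x\in\operatorname{dom}f$ and $\varepsilon\ge0$, put

$$\partial_\varepsilon f(\bar x):=\{x^*:\ \langle x^*,x-\bar x\rangle\le f(x)-f(\bar x)+\varepsilon\ \text{ for all }x\},$$

and $\partial f:=\partial_0f$. The *error* at $\bar x$ of a subgradient $x^*\in\partial f(x)$ is

$$e_f(\bar x;x,x^*):=f(\bar x)-f(x)-\langle x^*,\bar x-x\rangle\ \ge 0.$$

For such a subgradient, the definitions give

$$x^*\in\partial_\varepsilon f(\bar x)\iff e_f(\bar x;x,x^*)\le\varepsilon.\tag{1}$$

Outside Section 4, $f_1,\dots,f_p$ denote arbitrary members of $\Gamma(X)$, and

$$F:=\sum_{i=1}^pf_i,\qquad D_i:=\operatorname{dom}f_i,\qquad D:=\bigcap_{i=1}^pD_i\ne\emptyset .$$

**Definition 2.1.** An *$\varepsilon$-certificate* of $x^*$ at $\bar x\in D$ consists of points $x_i$ and subgradients $x_i^*\in\partial f_i(x_i)$, $i=1,\dots,p$, such that

$$\|x_i-\bar x\|\le\varepsilon,\qquad e_{f_i}(\bar x;x_i,x_i^*)\le\varepsilon,\qquad \Big\|\sum_ix_i^*-x^*\Big\|\le\varepsilon .$$

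Its *size* is the number of distinct points among $x_1,\dots,x_p$.

In this language, the sequential sum rule reads as follows.

**Theorem 2.2** ([13]; [9, Theorem 3.2] with $g=0$, $h=0$). *One has $x^*\in\partial F(\bar x)$ if and only if $x^*$ has an $\varepsilon$-certificate at $\bar x$ for every $\varepsilon>0$.*

We denote by $\beta(f_1,\dots,f_p)$, or simply $\beta$, the least integer such that Theorem 2.2 remains true, for all $\bar x$ and $x^*$, with certificates of size at most $\beta$. Thus $1\le\beta\le p$.

If $\partial F=\sum_i\partial f_i$, then $\beta=1$. This happens when all summands but one are finite and continuous. It also happens when $X=\mathbb R^d$ and $\bigcap_i\operatorname{ri}D_i\ne\emptyset$ [11, Theorem 23.8].

We use two known properties of approximate subgradients. The first is the version of the Brøndsted–Rockafellar theorem given in [13].

**Proposition 2.3** (see [9, Theorem 2.2 and Proposition 2.3]). *Let $f\in\Gamma(X)$, $\bar x\in\operatorname{dom}f$ and $\varepsilon>0$.*

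*i) For each $a\in\partial_\varepsilon f(\bar x)$ there are $x$ and $x^*\in\partial f(x)$ with $\|x-\bar x\|\le\sqrt\varepsilon$, $\|x^*-a\|\le\sqrt\varepsilon$ and $e_f(\bar x;x,x^*)\le2\varepsilon$.*

*ii) For each $v\in X$,*
$$\sup_{a\in\partial_\varepsilon f(\bar x)}\langle a,v\rangle=\inf_{t>0}\frac{f(\bar x+tv)-f(\bar x)+\varepsilon}{t}.$$

The next lemma is also classical.

**Lemma 2.4.** *Let $S,T_1,\dots,T_p$ be nonempty subsets of $\mathbb R^r$.*

*i) If $u\in\operatorname{conv}S$ and $s_0\in\mathbb R^r$, then $u$ is a convex combination of $s_0$ and at most $r$ points of $S$.*

*ii) If $u\in\sum_i\operatorname{conv}T_i$, then $u=\sum_iu_i$ with $u_i\in\operatorname{conv}T_i$ for all $i$, and $u_i\in T_i$ for all but at most $r$ indices.*

*Proof.* In i) we may take $S$ finite and $u\ne s_0$. The ray from $s_0$ through $u$ has a last point in $\operatorname{conv}S$. That point lies in a supporting hyperplane, so by Carathéodory's theorem it is a convex combination of at most $r$ points of $S$. Statement ii) is the Shapley–Folkman lemma [12]. □

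**Lemma 2.5.** *i) Let $\bar x\in D$, $z^*\in\partial F(z)$ and $\delta>0$. There are $x_i^*\in\partial f_i(x_i)$, with at most $\beta$ distinct points $x_i$, such that*

$$\|x_i-z\|\le\delta,\qquad \Big\|\sum_ix_i^*-z^*\Big\|\le\delta,\qquad e_{f_i}(\bar x;x_i,x_i^*)\le e_F(\bar x;z,z^*)+\delta .$$

*ii) If a family is partitioned into groups, its number $\beta$ is at most the sum of the numbers $\beta$ of the groups.*

*Proof.* i) Take an $\varepsilon$-certificate of $z^*$ at $z$ of size at most $\beta$. Then

$$\sum_ie_{f_i}(\bar x;x_i,x_i^*)=e_F(\bar x;z,z^*)+\sum_ie_{f_i}(z;x_i,x_i^*)+\Big\langle z^*-\sum_ix_i^*,\ \bar x-z\Big\rangle .$$

The terms on the left are nonnegative, so it suffices to take $\varepsilon$ small.

ii) Apply Theorem 2.2 to the sums of the groups, and then apply i) within each group. □

## 3. Sequential subdifferential calculus with few base points

Let $X=\mathbb R^d$. We consider two hypotheses, the second of which implies the first.

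- **(H)** The set $G:=\{y:\partial f_i(y)\ne\emptyset\text{ for all }i\}$ is dense in $D$.
- **(H′)** Each $f_i$ has the form $\varphi_i+\delta_{C_i}$, with $\varphi_i:\mathbb R^d\to\mathbb R$ convex and $C_i$ closed and convex.

If $\beta=1$, the closure of $G$ contains every point where $F$ is subdifferentiable, and hence contains $\operatorname{ri}D$. So (H) is necessary for $\beta=1$.

Let $L:=\operatorname{span}(D-D)$ and $k:=\dim L$, and let $P$ be the orthogonal projection onto $L$. Define

$$N_i:=\bigcap_{z\in D}N(z,D_i),\qquad W:=\Big(\sum_iN_i\Big)\cap\Big(-\sum_iN_i\Big),\qquad w:=\dim W .$$

Each $N_i$ is a convex cone in $L^\perp$. Therefore $W$ is a subspace of $L^\perp$, and $w\le d-k$. Moreover,

$$\partial_\varepsilon f_i(z)+N_i\subset\partial_\varepsilon f_i(z)\qquad(z\in D,\ \varepsilon\ge0).\tag{2}$$

Thus a residual lying in $W$ can be cancelled without moving base points that lie in $D$. When $W$ is small, the functions can instead be grouped.

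**Lemma 3.1.** *If $w=0$, then $\beta=1$. If $w=1$, then $\beta\le3$.*

*Proof.* Write $W=\mathbb R\xi$, allowing $\xi=0$. The function $\langle\xi,\cdot\rangle$ has a constant value $\alpha$ on $D$. Partition the indices into

$$I_+:=\{i:\ \sup\nolimits_{D_i}\langle\xi,\cdot\rangle>\alpha\},\qquad I_-:=\{i\notin I_+:\ \inf\nolimits_{D_i}\langle\xi,\cdot\rangle<\alpha\}$$

and the remaining set $I_0$. If $w=0$, only $I_0$ is nonempty. By Lemma 2.5 ii), it suffices to prove that $\bigcap_{i\in I}\operatorname{ri}D_i\ne\emptyset$ for each nonempty group $I$.

Suppose that this fails for $I$. Then the relative interior of $\prod_{i\in I}D_i$ misses the diagonal. Proper separation [11, Theorem 11.3] gives vectors $n_i$, $i\in I$, with sum zero, such that $\sum_{i\in I}\langle n_i,x_i\rangle$ is nonpositive and not identically zero on this product.

Take $x\in D_i$ in position $i$ and $z\in D$ in the other positions. This gives $\langle n_i,x-z\rangle\le0$, so $n_i\in N_i$. Since the $n_i$ sum to zero, they belong to $W$, say $n_i=\tau_i\xi$.

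For $I=I_+$ all $\tau_i$ are nonpositive, and for $I=I_-$ all are nonnegative. In both cases every $n_i$ vanishes. For $I=I_0$, each $\langle n_i,\cdot\rangle$ is constant on $D_i$. In all three cases the separating functional vanishes on the product, a contradiction. □

For larger $w$, we first control the component of the residual along $L$.

**Lemma 3.2.** *Assume (H), and suppose that*

$$f_1(0)=\dots=f_p(0)=0,\qquad F\ge0.\tag{3}$$

*Let $\varepsilon>0$ and $E_i:=\partial_\varepsilon f_i(0)$. There are vectors $b_i\in E_i$, a set $B\subset\{y\in D:\|y\|\le\varepsilon\}$ and a set $J$ of indices such that*

*i) $\|P\sum_ib_i\|\le\varepsilon$;*

*ii) for each $i\notin J$ there is $y\in B$ with $b_i\in\partial f_i(y)$;*

*iii) $|B|+|J|\le2k+1$.*

*Under (H′), one can achieve $|B|+|J|\le k+1$.*

*Proof.* Call $a=(a_1,\dots,a_p)\in\prod_iE_i$ a *common tuple* if there is a point $y$ with $\|y\|\le\varepsilon$ and $a_i\in\partial f_i(y)$ for all $i$. We first show that common tuples exist and that

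$$\sup\Big\{\Big\langle\sum_ia_i,z\Big\rangle:\ a\text{ common}\Big\}\ge0\qquad(z\in\operatorname{ri}D).\tag{4}$$

Fix $z\in\operatorname{ri}D$. Choose $t\in(0,\frac12]$ with $t\|z\|<\varepsilon$ and $2tF(z)<\varepsilon$. The points $tz$ and $2tz$ lie in $\operatorname{ri}D$, where $F|_L$ is continuous. By (H), there are $y_n\to tz$ and $a_{i,n}\in\partial f_i(y_n)$. Put $A_n:=\sum_ia_{i,n}\in\partial F(y_n)$. Then

$$\sum_ie_{f_i}(0;y_n,a_{i,n})=\langle A_n,y_n\rangle-F(y_n)\le F(2y_n)-2F(y_n)\le F(2y_n).$$

The right side tends to $F(2tz)\le2tF(z)<\varepsilon$. By (1), these tuples are common for large $n$.

The vectors $PA_n$ are bounded, because $F|_L$ is bounded near $tz$. Also $\langle A_n,y_n\rangle\ge F(y_n)\ge0$. Hence

$$t\langle A_n,z\rangle\ge\langle PA_n,tz-y_n\rangle\longrightarrow0,$$

which proves (4).

Now fix a common tuple $a^0$. Call a member of $\prod_iE_i$ *admissible* if it is common or differs from $a^0$ in at most one position. Put

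$$S:=\Big\{P\sum_ia_i:\ a\text{ admissible}\Big\},\qquad \sigma(v):=\sup_{s\in S}\langle s,v\rangle\quad(v\in L).$$

The function $\sigma$ is finite on $D$, where $\sigma\le F+p\varepsilon$.

We claim that $0$ lies in the closure of $\operatorname{conv}S$. Otherwise $\sigma(v)<0$ for some $v\in L$. Varying one position of $a^0$ shows that $\langle\cdot,v\rangle$ is bounded above on each $E_i$. By Proposition 2.3 ii), each $D_i$ contains a positive multiple of $v$. After rescaling we may assume $v\in D$. For $z\in\operatorname{ri}D$ and small $s>0$, the point $(1-s)v+sz$ lies in $\operatorname{ri}D$, and $\sigma$ is negative there by convexity. This contradicts (4).

Choose $u\in\operatorname{conv}S$ with $\|u\|\le\varepsilon$. Lemma 2.4 i), applied in $L$, gives admissible tuples $a^1,\dots,a^k$ and convex weights $\alpha_0,\dots,\alpha_k$ with

$$u=\sum_{i=1}^p\sum_{j=0}^k\alpha_jPa_i^j.\tag{5}$$

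For each common tuple among $a^0,\dots,a^k$, put its point $y$ into $B$. For each of the others, put into $J$ the position where it differs from $a^0$. So far $|B|+|J|\le k+1$. For $i\notin J$, each $a_i^j$ is a subgradient of $f_i$ at a point of $B$.

Apply Lemma 2.4 ii) to the sets $\{Pa_i^0,\dots,Pa_i^k\}$. It gives $b_i\in\operatorname{conv}\{a_i^0,\dots,a_i^k\}\subset E_i$ with $P\sum_ib_i=u$, where $b_i\in\{a_i^0,\dots,a_i^k\}$ with at most $k$ exceptions. Adding the exceptional indices to $J$ proves i)–iii).

Under (H′), we have $0\in\partial F(0)=\sum_i\partial\varphi_i(0)+N(0,D)$. So we can choose $a_i^0\in\partial\varphi_i(0)\subset\partial f_i(0)$ with $\langle\sum_ia_i^0,z\rangle\ge0$ on $D$. This single tuple gives (4). We may therefore restrict the admissible tuples to those differing from $a^0$ in at most one position, and still obtain (5). The vectors $b_i:=\sum_j\alpha_ja_i^j$ equal $a_i^0$ outside a set $J$ of at most $k$ indices. Take $B=\{0\}$. □

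Each direction orthogonal to both $L$ and $W$ costs at most one further point.

**Lemma 3.3.** *Under (H), $\beta\le d+k+1-w$. Under (H′), $\beta\le d+1-w$.*

*Proof.* Let $x^*\in\partial F(\bar x)$. Translate $\bar x$ to the origin, subtract the linear function $x^*$ from $f_1$, and subtract a constant from each $f_i$. This changes neither the hypotheses nor $k$ and $w$. We may thus assume (3), and we seek a certificate of $0$ at $0$.

Take $b_i$, $B$ and $J$ from Lemma 3.2. Let $R$ be the orthogonal projection onto $V:=(L+W)^\perp$, which has dimension $d-k-w$. Put

$$n:=P\sum_ib_i-\sum_ib_i\in L^\perp .$$

For every $t\ge p$ we have $tn\in\partial F(0)$. By Theorem 2.2 and (1), there are $u_i(t)\in E_i$ with $\|\sum_iu_i(t)-tn\|\le1$.

We show that the vectors $Pu_i(t)$ are bounded independently of $t$. Choose a closed ball of $L$, with centre $z$ and radius $\rho>0$, inside $\operatorname{ri}D$. Let $K$ bound all $f_i$ from above on this ball. Since $u_i(t)\in E_i$,

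$$\langle u_i(t),z\rangle+\rho\|Pu_i(t)\|\le K+\varepsilon .$$

Summing and using $\langle n,z\rangle=0$ gives $\rho\sum_i\|Pu_i(t)\|\le p(K+\varepsilon)+\|z\|$.

Consequently the vectors $r_i:=\frac pt(u_i(t)-b_i)$ satisfy

$$\frac1p\sum_ir_i\longrightarrow n,\qquad Pr_i\longrightarrow0\qquad(t\to\infty).$$

Apply Lemma 2.4 i) in $V$ with $s_0=0$. For each $t$ it gives numbers $\alpha_i\in[0,1]$, vanishing outside a set $J'$ of at most $d-k-w$ indices, such that

$$\sum_i\alpha_iRr_i=\frac1p\sum_iRr_i .$$

The vector $c_i:=b_i+\alpha_ir_i$ lies on the segment $[b_i,u_i(t)]$, hence in $E_i$. As $t\to\infty$,

$$P\sum_ic_i\longrightarrow P\sum_ib_i,\qquad R\sum_ic_i\longrightarrow R\sum_ib_i+Rn=0 .$$

Fix $t$ so large that $\|(P+R)\sum_ic_i\|\le2\varepsilon$. The remaining component of $\sum_ic_i$ belongs to $W$. Hence there are $n_i\in N_i$ with $\|\sum_i(c_i+n_i)\|\le2\varepsilon$. By (2), $c_i+n_i\in E_i$.

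For $i\notin J\cup J'$ we have $c_i=b_i$. By (2), $c_i+n_i$ is then a subgradient of $f_i$ at a point of $B$, and by (1) its error is at most $\varepsilon$. For $i\in J\cup J'$, replace $c_i+n_i$ by the subgradient given by Proposition 2.3 i).

The result is a $(2\varepsilon+p\sqrt\varepsilon)$-certificate of size at most $|B|+|J|+d-k-w$. Since $\varepsilon$ is arbitrary, both bounds follow. □

**Theorem 3.4.** *Let $d\ge3$, and let $f_1,\dots,f_p\in\Gamma(\mathbb R^d)$ have a common domain of dimension $k$.*

*i) Under (H), $\ \beta\le\min\{p,\beta_{d,k}\}\le\min\{p,2d-3\}$.*

*ii) Under (H′), $\ \beta\le\min\{p,\max\{3,d-1\}\}$.*

*Proof.* Recall that $\beta\le p$ and $w\le d-k$. If $w\le1$, use Lemma 3.1. This covers $k=d$, where $w=0$, and $k=d-1$. If $w\ge2$, Lemma 3.3 gives the bounds $d+k-1$ and $d-1$ respectively. □

**Remark 3.5.** The same reduction applies to the full rule [9, Theorem 3.2] for $\sum_if_i+g\circ h$. Apply that rule with the $f_i$ replaced by their sum $F$, and split each resulting subgradient of $F$ by Lemma 2.5 i). For each $n$, the points $x_{1,n},\dots,x_{p,n}$ then take at most $\beta(f_1,\dots,f_p)$ values, and all the other conclusions are preserved.

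## 4. Sequential efficient optimality conditions with few base points

We return to (P), with $X=\mathbb R^d$ and $d\ge3$. Let $C=C_1\cap\dots\cap C_m$, where $m\ge1$ and the $C_j$ are closed and convex. Let $Y_+=\mathbb R^q_+$ and $h=(h_1,\dots,h_q)$, with each $h_l:\mathbb R^d\to\mathbb R$ convex. For a feasible point $\bar x$, put

$$\nu_i:=\frac{f_i(\bar x)}{g_i(\bar x)},\qquad \phi_i:=f_i-\nu_ig_i,\qquad \Phi:=\sum_i\phi_i .$$

The functions $\phi_i$ are convex and vanish at $\bar x$. By [9, Lemma 4.1], $\bar x$ is efficient if and only if

$$\Phi(x)\ge0\quad\text{for every feasible }x\text{ with }\phi_1(x),\dots,\phi_p(x)\le0.\tag{6}$$

For $\lambda\in\mathbb R^p_+$ and $\mu\in\mathbb R^q_+$, let $\mathcal F(\lambda,\mu)$ be the family of the $2p+q+m$ functions

$$(1+\lambda_i)f_i,\qquad(1+\lambda_i)\nu_i(-g_i),\qquad\mu_lh_l,\qquad\delta_{C_j}.$$

Its sum is $\mathcal L+\delta_C$, where $\mathcal L:=\sum_i(1+\lambda_i)\phi_i+\sum_l\mu_lh_l$.

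**Theorem 4.1.** *In this setting, a feasible point $\bar x$ is efficient if and only if the following holds. For every $\varepsilon>0$ there are $\lambda\in\mathbb R^p_+$ and $\mu\in\mathbb R^q_+$, with $\mu_lh_l(\bar x)=0$ for all $l$, such that $\mathcal F(\lambda,\mu)$ has an $\varepsilon$-certificate of $0$ at $\bar x$ of size at most*

$$\min\{m,\max\{3,d-1\}\}.$$

*Proof.* ($\Longrightarrow$) Let $\psi_1,\dots,\psi_s$ list the functions $\phi_i$ and those $h_l$ that vanish at $\bar x$. By convexity and continuity, (6) remains true when the other constraints $h_l\le0$ are omitted.

We use the standard penalty argument; compare [3, Proposition 3.3]. Let $z_n$ minimize

$$\Phi(x)+n\sum_{r=1}^s\max\{\psi_r(x),0\}^2+\|x-\bar x\|^2$$

over $C$. The minimum is nonpositive and $\Phi$ has an affine minorant. Hence $(z_n)$ is bounded, and each cluster point $z\in C$ satisfies $\psi_r(z)\le0$ for all $r$ and $\Phi(z)+\|z-\bar x\|^2\le0$. It follows that $z_n\to\bar x$.

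Give $\psi_r$ the multiplier $2n\max\{\psi_r(z_n),0\}$, and give the omitted constraints the multiplier zero. The corresponding function $\mathcal L_n$ satisfies $\mathcal L_n(\bar x)=0$ and $\mathcal L_n(z_n)\ge\Phi(z_n)$. The optimality of $z_n$ gives

$$2(\bar x-z_n)\in\partial(\mathcal L_n+\delta_C)(z_n).$$

These subgradients tend to zero. Their errors at $\bar x$ are at most $-\Phi(z_n)$, which also tends to zero.

Every family $\mathcal F(\lambda,\mu)$ has $\beta\le\max\{3,d-1\}$ by Theorem 3.4 ii). It also has $\beta\le m$, by Lemma 2.5 ii) with all the finite-valued functions grouped with $\delta_{C_1}$. Lemma 2.5 i), applied at $z_n$ for large $n$, gives the certificate.

($\Longleftarrow$) Let $x$ be as in (6). Summing the inequalities given by (1), we obtain

$$\Phi(x)\ge\mathcal L(x)\ge-\varepsilon\|x-\bar x\|-(2p+q+m)\varepsilon .$$

Letting $\varepsilon\to0$ proves (6). □

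**Remark 4.2.** In [9, Theorem 4.2], the set $C$ is not decomposed, $X$ is reflexive, and $h$ may take the value $+\infty$. There the $2p+2$ base points $x_{i,n},w_{i,n},c_n,u_n$ can be reduced to two, but not in general to one.

Indeed, the family formed by the $f_i$, the $\nu_i(-g_i)$ and $\delta_C$ has $\beta=1$. The argument of Remark 3.5 therefore allows $x_{i,n}=w_{i,n}=c_n$.

On the other hand, take $X=\mathbb R^2$, $Y_+=\mathbb R_+$, $C=\{(y,t):t\ge y^2\}$, $h=\delta_{\{t\le0\}}$, $f_i=1-y$ and $g_i=1$. The origin is efficient, and $c_n=u_n$ forces both points to be the origin. The sum of subgradients in that theorem then has first coordinate at most $-p$, so it cannot tend to zero.

## 5. Examples showing that the bounds are attained

For $k\ge0$, choose $v_0,\dots,v_k\in\mathbb R^k$ with

$$\|v_j\|^2=1-\frac1{k+1},\qquad\langle v_j,v_l\rangle=-\frac1{k+1}\quad(j\ne l).$$

These are the vertices of a regular simplex centred at the origin. Let $j(y)$ be the least index maximizing $\langle v_j,y\rangle$, and put $\eta:=(2k+2)^{-2}$.

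We construct a function on a half-space whose boundary values resemble $\max_j\langle v_j,y\rangle$. Its subgradients at the boundary select a single vertex, even where several vertices attain the maximum.

**Lemma 5.1.** *There is $\theta\in\Gamma(\mathbb R^k\times\mathbb R)$, with domain $\mathbb R^k\times[0,\infty)$ and subdifferentiable at every point of it, such that*

*i) $\theta(y,0)\ge\theta(0,0)$ for all $y$;*

*ii) if $(a,b)\in\partial\theta(y,t)$, then $\langle a,v_j\rangle\ge-\frac1{k+1}-\eta$ for all $j$;*

*iii) if $(a,b)\in\partial\theta(y,0)$, then $\|a-v_{j(y)}\|\le\eta$.*

*Proof.* The function $\chi(y):=\eta\sqrt{1+\|y\|^2}$ has a positive definite Hessian, and $\|\nabla\chi\|\le\eta$. Put

$$\chi_z(y):=\chi(z)+\langle\nabla\chi(z),y-z\rangle,\qquad M(z):=\sum_{l<j(z)}\frac1{\langle v_{j(z)}-v_l,z\rangle}.$$

The denominators are positive by the definition of $j(z)$, so $0\le M(z)<\infty$. Let $\theta(y,t):=+\infty$ for $t<0$, and

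$$\theta(y,t):=\sup_{z\in\mathbb R^k}\big\{\langle v_{j(z)},y\rangle+\chi_z(y)-M(z)t\big\}\qquad(t\ge0).$$

This function is convex and lower semicontinuous. For $t\ge0$,

$$\theta(y,t)\le\max_j\langle v_j,y\rangle+\chi(y).$$

For $t=0$ equality holds, and the supremum is attained at $z=y$. The affine function attaining it supplies a subgradient at $(y,0)$. Subgradients also exist at all interior points of the domain.

Statement i) follows from $\sum_jv_j=0$ and $\chi\ge\chi(0)$. Statement ii) follows from the inequality $\theta(y-v_j,t)\le\theta(y,t)+\frac1{k+1}+\eta$, which holds term by term in the supremum.

To prove iii), fix $y,u\in\mathbb R^k$, and write $j:=j(y)$ and $y':=y+tu$. We claim that, for all small $t>0$,

$$\theta(y',t)\le\langle v_j,y'\rangle+\chi(y').\tag{7}$$

Equivalently, for every $z$, with $l:=j(z)$, we need

$$\langle v_l-v_j,y'\rangle\le\chi(y')-\chi_z(y')+M(z)t.\tag{8}$$

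The right side is nonnegative. So (8) holds if $l=j$, and it holds for small $t$, uniformly in $z$, if $\langle v_l,y\rangle<\langle v_j,y\rangle$.

In the remaining case, $l>j$ and $\langle v_l-v_j,y\rangle=0$. The left side of (8) is then at most $2t\|u\|$. Put $\rho:=1/(4\|u\|+1)$.

If $\|z-y\|\le\rho$, then $0<\langle v_l-v_j,z\rangle\le2\rho$. Hence $M(z)\ge2\|u\|$, and (8) follows.

Suppose that $\|z-y\|\ge\rho$. The continuous function $z\mapsto\chi(y)-\chi_z(y)$ vanishes at $y$. It increases strictly along each ray $z=y+sv$, $v\ne0$, since its derivative in $s$ is $s\langle\nabla^2\chi(z)v,v\rangle$. It is therefore at least some $c>0$ on the set $\|z-y\|\ge\rho$. Since $\chi-\chi_z$ is $2\eta$-Lipschitz, the right side of (8) is at least $c-2\eta t\|u\|$. Again (8) holds for small $t$, uniformly in $z$. This proves (7).

Now let $(a,b)\in\partial\theta(y,0)$. Combine the subgradient inequality with (7), divide by $t$ and let $t\downarrow0$. We obtain

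$$\langle a-v_j-\nabla\chi(y),u\rangle\le-b\qquad\text{for every }u .$$

Hence $a=v_j+\nabla\chi(y)$, which proves iii). □

**Example 5.2** (codimension at least two). Let $k\le d-2$, and choose integers

$$1\le p_1\le2k+1,\qquad0\le p_2\le d-k-2,\qquad p:=p_1+p_2\ge2 .$$

Write $\mathbb R^d=\mathbb R^k\times\mathbb R^{p_2}\times\mathbb R^c$. Since $c\ge2$, there are distinct unit vectors $\omega_1,\dots,\omega_p\in\mathbb R^c$. Any two of the sets

$$H_i:=\{(y,s,t\omega_i):\ t\ge0\}$$

meet only where $t=0$.

For $i\le p_2$, let $f_i$ be the indicator function of $\{(y,s,t\omega_i):t\ge s_i^2\}$. For $i>p_2$, let $f_i(y,s,t\omega_i):=\theta(y,t)$ on $H_i$, and $f_i:=+\infty$ elsewhere. Then $D=\mathbb R^k\times\{0\}\times\{0\}$. By Lemma 5.1 i),

$$x^*:=(0,(1,\dots,1),0)\in\partial F(0).$$

*We claim that the conditions $x_i^*\in\partial f_i(x_i)$ and $\|\sum_ix_i^*-x^*\|<\frac1{2k+2}$ force $x_1,\dots,x_p$ to be pairwise distinct.*

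Let $i\le p_2$. Only $f_i$ depends on $s_i$, so the $s_i$-coordinate of $x_i^*$ is nonzero. At a point with $t=0$, every normal to the set $\{t\ge s_i^2\}$ has zero $s_i$-coordinate. Thus $x_i$ has $t>0$, and it lies in the domain of no other function.

Suppose next that two indices greater than $p_2$ share a base point. This point has the form $(y,s,0)$. Put $j:=j(y)$, and let $a_i$ be the $\mathbb R^k$-component of $x_i^*$. Then:

- $a_i=0$ for $i\le p_2$;
- $\langle a_i,v_j\rangle\ge1-\frac1{k+1}-\eta$ for the two indices sharing the point, by Lemma 5.1 iii);
- $\langle a_i,v_j\rangle\ge-\frac1{k+1}-\eta$ for the other indices, by Lemma 5.1 ii).

Therefore

$$\Big\langle\sum_ia_i,v_j\Big\rangle\ge2-\frac{p_1}{k+1}-p_1\eta\ge\frac1{k+1}-(2k+1)\eta\ge\frac1{2k+2}.$$

Since $\|v_j\|\le1$, this contradicts the assumed bound on the residual, and the claim follows.

**Example 5.3** (three points). On $\mathbb R^3$, with coordinates $(y_1,y_2,t)$, put

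$$f_1:=\delta_{\{t=0\}},\qquad f_2:=\psi(y_1,t),\qquad f_3:=\psi(y_2,-t).$$

We make one of two choices.

a) The function $\psi$ is $\theta$ from Lemma 5.1 with $k=1$, and $x^*:=0$. Here $D$ is the plane $t=0$.

b) The function $\psi$ is the indicator of $\{(y,t):t\ge y^2\}$, and $x^*:=(1,1,0)$. Here $D=\{0\}$.

In both cases $x^*\in\partial F(0)$. At a point with $t=0$, the first coordinate of a subgradient of $\psi$ has modulus at least $\frac1{\sqrt2}-\frac1{16}>\frac12$ in case a), and is zero in case b). A residual smaller than $\frac12$ therefore forces $x_2$ to lie strictly above the plane $t=0$ and $x_3$ strictly below it, while $x_1$ lies in it.

In case a), omitting $f_3$ leaves two functions that need two points. Adding variables on which no function depends gives the same conclusions in $\mathbb R^d$, with $\dim D=d-1$.

**Theorem 5.4.** *Let $d\ge3$ and $p\ge2$.*

*i) For each $k\in\{0,\dots,d\}$ there are $f_1,\dots,f_p\in\Gamma(\mathbb R^d)$, each subdifferentiable throughout its closed domain, with $\dim D=k$ and $\beta=\min\{p,\beta_{d,k}\}$.*

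*ii) There are $p$ closed convex sets in $\mathbb R^d$, with intersection $\{0\}$, whose indicator functions have $\beta=\min\{p,\max\{3,d-1\}\}$.*

*In both cases there is $x^*\in\partial F(0)$ at distance at least $\frac1{2d}$ from every sum $\sum_ix_i^*$, $x_i^*\in\partial f_i(x_i)$, that uses fewer than $\beta$ distinct points of $\mathbb R^d$.*

*iii) The size in Theorem 4.1 cannot be lowered, for any $m\ge1$ and any number of objectives.*

*Proof.* The upper bounds come from Theorem 3.4.

i) Put $p':=\min\{p,\beta_{d,k}\}$. It suffices to construct $p'$ functions and complete the family with zero functions. For $k=d$, zero functions alone suffice. For $k=d-1$, use Example 5.3 a). For $k\le d-2$ and $p'\le d+k-1$, use Example 5.2 with $p_1:=\min\{p',2k+1\}$ and $p_2:=p'-p_1$. The only remaining case is $(d,k,p')=(3,0,3)$, which is Example 5.3 b). The residual bounds in these examples are all at least $\frac1{2d}$.

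ii) For $k=0$, the functions just used are indicator functions up to additive constants, and $\beta_{d,0}=\max\{3,d-1\}$.

iii) The case $m=1$ is trivial. For $m\ge2$, take the $m$ sets and the vector $x^*$ from ii). Let every numerator be $1-\langle x^*,\cdot\rangle$, every denominator be $1$, and $h=0$. The origin is efficient.

An $\varepsilon$-certificate in Theorem 4.1 provides normals to the sets $C_j$ whose sum lies within $\varepsilon$ of $\tau x^*$, where $\tau:=\sum_i(1+\lambda_i)\ge1$. Dividing by $\tau$ gives normals at the same points whose sum lies within $\varepsilon$ of $x^*$. For $\varepsilon<\frac1{2d}$, this requires $\min\{m,\max\{3,d-1\}\}$ distinct points. □

Finally, no bound independent of $p$ survives if either assumption of Theorem 3.4 i) is removed.

**Example 5.5** (without density). Let $p\ge2$, and choose distinct unit vectors $\omega_1,\dots,\omega_p\in\mathbb R^2$. On $\mathbb R\times\mathbb R^2$, put

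$$f_i(y,t\omega_i):=\max\{0,\ y-\sqrt t\}\quad(t\ge0),\qquad f_i:=+\infty\ \text{ elsewhere}.$$

Every $f_i$ is subdifferentiable at the origin. We have $D=\mathbb R\times\{0\}$ and $x^*:=(p,0)\in\partial F(0)$.

The first coordinate of every subgradient of $f_i$ lies in $[0,1]$. At $(y,0)$ with $y>0$ there is no subgradient. At $(y,0)$ with $y\le0$ the first coordinate is zero, because $f_i(y+s,s^2\omega_i)=0$ for all real $s$. A residual smaller than $1$ therefore forces every base point to have $t>0$. Hence $\beta=p$, already in $\mathbb R^3$.

**Example 5.6** (infinite dimension). Let $X$ be any infinite-dimensional reflexive space, and let $p\ge2$. Take the sets of Theorem 5.4 ii) with $d=p+1$, and form their preimages under a continuous linear surjection $T:X\to\mathbb R^d$. The normal cones of the preimages are the images under $T^*$ of the original normal cones, and $T^*$ is bounded below. The indicator functions of these $p$ closed convex sets therefore have $\beta=p$.
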